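\documentclass[12pt]{amsart}
\usepackage{amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pr}[2]{\langle {#1} , {#2} \rangle}
\newcommand{\xls}{x_{\mathrm{LS}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigO}{\mathrm{O}}

\begin{document}
\title[Unpredictable row selection for noisy systems]{The price of unpredictable row selection for noisy linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a noisy system of $m$ equations, the randomized Kaczmarz method stalls at an error threshold. Averaging its iterates recovers the least squares solution, but only with squared error of order $1/k$ after $k$ steps. We ask whether some other way of choosing the rows can do better. We allow any solver with $S$ bits of memory, which may choose its rows adaptively and keep its memory secret. Call a step predictable if its row had probability more than $1/D$ given the earlier rows. We prove, for every matrix of full column rank, that a solver with $Q$ predictable steps can cancel the noise of at most $Q+S+kS/D$ rows, up to logarithmic factors. All other rows contribute the error of optimal importance sampling, with the same leading constant. The bound holds with $Q=0$ for every solver if an adversary may block $D$ rows at each step. Examples show that the constant is sharp, and that the number of rows is sharp up to the logarithms.
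\end{abstract}
\maketitle

\section{Introduction}

Let $A$ be a real $m\times n$ matrix of full column rank with rows $a_1,\ldots,a_m$, and let $Ax=b$ be consistent. A step of the Kaczmarz method~\cite{K37} picks one equation and projects the current estimate onto its hyperplane. Strohmer and Vershynin~\cite{SV09} proved that if row $i$ is picked with probability $\|a_i\|_2^2/\|A\|_F^2$, then each step multiplies the expected squared error by at most $1-1/R$. Here $R=\|A^\dagger\|_2^2\|A\|_F^2$ and $A^\dagger=(A^*A)^{-1}A^*$. The method stores a single vector, and its guarantee does not depend on how the rows are arranged.

Needell~\cite{N10} showed what remains of this when the right side is replaced by $b+r$. The iterates then satisfy
\begin{equation}\label{needell}
\E\|x_k-x\|_2^2\le\Big(1-\frac1R\Big)^k\|x_0-x\|_2^2+R\gamma^2,
\qquad \gamma=\max_i\frac{|r_i|}{\|a_i\|_2}.
\end{equation}
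Part of the threshold $R\gamma^2$ belongs to the data, which no longer determine $x$. They do determine the least squares solution
$$
\xls=A^\dagger(b+r),
$$
and so any remaining distance to $\xls$ belongs to the method.

\subsection{Going below the threshold}
Underrelaxation and averaging restore convergence to $\xls$~\cite{CEG83,PJ92,EGW,W26}. With random rows the squared error then decays like $1/k$, which is the Monte Carlo rate. Exponential convergence can also be restored, but the known methods give something up. Extended Kaczmarz~\cite{ZF13} and SAGA~\cite{DBL14} store a number for each of the $m$ equations. SVRG~\cite{JZ13} interrupts its random steps with full sweeps through the system. It is natural to hope that a better rule for drawing the rows would avoid both. Such a rule could use other probabilities, adapt them to the values read, or correlate successive rows.

The known lower bounds do not exclude this. Epperly, Goldshlager and Webber~\cite{EGW} show that the rate $1/k$ is optimal on systems so tall that many rows are never read. An argument of that kind says nothing once $k\ge m$. Arjevani and coauthors~\cite{A17,ADJL} show that about $m^2$ random samples are needed for high accuracy if the solver is not told which equation it has received. Sharan, Sidford and Valiant~\cite{SSV19} prove a memory lower bound for a stream of fresh, essentially noiseless Gaussian equations.

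The closest earlier work is in complexity theory. Raz and Zhan~\cite{RZ20} and Dinur~\cite{D23} consider a program with $S$ bits of memory which receives independent uniform coordinates of an $m$-bit string. They show that computing its parity or majority takes about $m^2/S$ samples, with zero error and with bounded error respectively. Menuhin and Naor~\cite{MN25} show that if a dealer with $S$ bits of memory produces a permutation of $m$ cards, then an observer can guess on the order of $m/S$ of them. These results concern exact tasks. Moreover, the program in~\cite{RZ20,D23} has no say in what it reads, and the dealer in~\cite{MN25} has no data to react to.

In this paper the solver chooses its own rows in any way it likes and may return any approximation. We prove that it can improve on Monte Carlo sampling only to the extent that its rows are predictable or its memory is large. The bound holds for each individual matrix, remains in force for $k$ far beyond $m$, and has the sharp leading constant. We also show that unpredictability can be forced on a solver, by an adversary who makes a few rows temporarily unavailable.

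\section{Main Results}

The trade-off is already visible with one unknown. Let $A$ be a column of $m$ ones, let $b=0$, and let the $r_i$ be random signs. Then $R=\gamma=1$ and $\xls$ is the mean of the $r_i$. Each Kaczmarz iterate equals $\pm1$, in agreement with~\eqref{needell}, and the average of $k$ iterates has squared error about $1/k$. A sweep finds the mean exactly, but every one of its steps can be foreseen. Now suppose that no row may ever have probability above $1/D$. We can take a group of $S\le D$ rows, hide it in a set of $D$ rows, and sample from that set, using $S$ bits to count each member of the group only once. A group takes about $D$ steps, apart from a logarithm. Thus $k$ steps, of which $Q$ may be foreseen, account exactly for about $Q+kS/D$ rows. Our theorem says that nothing substantially better is possible.

A \emph{solver with $S\ge1$ bits of memory} has at most $2^S$ states, one of which is initial. At step $s=1,\ldots,k$ it draws a row $i_s$ from a distribution that depends on $s$ and on its state. It reads $b_{i_s}+r_{i_s}$, and then draws a new state from a distribution that depends on $s$, the old state, $i_s$ and the value read. The output $\hat x$ is a function of the last state. There is no limit on the computation within a step.

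We fix the magnitudes $|r_i|$ and put $r_i=\theta_i|r_i|$, where $\theta_1,\ldots,\theta_m$ are independent uniform signs. The solver may be designed with knowledge of $A$, $b$ and the magnitudes. Expectations are over the signs and the solver's randomness. For $D\ge1$ define
$$
o_s(i)=\PP(i_s=i\mid \theta,i_1,\ldots,i_{s-1}),\qquad
Q=\E\,\#\{s\le k: o_s(i_s)>1/D\}.
$$
So $Q$ is the expected number of steps that are \emph{predictable} to an observer who knows the system and the earlier rows, but cannot see the memory. The influence of the $i$th error on $\xls$ is
$$
w_i=|r_i|\,\|A^\dagger e_i\|_2,
$$
and we number the rows so that $w_1\ge\cdots\ge w_m$.

\begin{theorem}[Arbitrary row selection]\label{thm}
For every $\eps\in(0,1)$ there is a constant $C$ with the following property. Consider any solver with $S$ bits of memory and $k\ge1$ steps, and any $D\ge1$. Put
\begin{equation}\label{ell}
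\ell=\Big\lceil C\Big(Q+S+\frac{kS}{D}\Big)\log^6(m+k)\Big\rceil .
\end{equation}
Then
\begin{equation}\label{main}
\E\|\hat x-\xls\|_2^2\ \ge\ \frac{1-\eps}{m+k}\Big(\sum_{i>\ell}w_i\Big)^2 .
\end{equation}
\end{theorem}

\begin{remark}
Drawing independent rows with probabilities proportional to $w_i$ estimates $\sum_i r_iA^\dagger e_i$ with squared error at most $(\sum_iw_i)^2/k$. So for $k$ large compared with $m$, the theorem says that at most $\ell$ rows escape the Monte Carlo error. We have not tried to optimize the power of the logarithm.
\end{remark}

In terms of the quantities in~\eqref{needell}, we obtain the following.

\begin{corollary}\label{cor}
Let the rows have unit norm and let $|r_i|=\gamma$ for all $i$. If $\ell\le\eps mn/R$, then
$$
\E\|\hat x-\xls\|_2^2\ \ge\ (1-\eps)^3\,\frac{(\sum_iw_i)^2}{m+k}\ \ge\ (1-\eps)^3\,\frac{n^2\gamma^2}{m+k}.
$$
\end{corollary}

\begin{proof}
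We have $w_i=\gamma\|(A^*A)^{-1}a_i\|_2\le\gamma R/m$, and $\sum_iw_i\ge\gamma\sum_i\pr{a_i}{A^\dagger e_i}=n\gamma$. Hence the first $\ell$ rows carry at most a fraction $\eps$ of $\sum_iw_i$.
\end{proof}

For a well conditioned matrix $R$ is of order $n$. Up to logarithms, a solver that beats the Monte Carlo rate after $k\ge m$ steps must then make about $m$ predictable steps, or else run for $mD/S$ steps. The condition $Q=0$ holds for every rule that computes probabilities of size at most $1/D$ from the memory, however they depend on the data. It also holds when the rows are the vertices of a graph of minimum degree $D$ and the solver follows a random walk. Our observer is computationally unbounded, so a pseudorandom order generated from a short seed counts as predictable.

A solver with reliable access to the rows can simply be predictable. This changes when the access is slightly unreliable. Suppose that before each step an adversary \emph{blocks} $D$ rows for that step only, and that a request for a blocked row returns just a failure message.

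\begin{theorem}[Blocked rows]\label{thm2}
Let $1\le D<m$ be an integer. For every solver with $S$ bits of memory there is a randomized adversary, blocking $D$ rows per step, against which~\eqref{main} holds with $Q$ replaced by $0$ in~\eqref{ell}. The adversary sees only the earlier requests and their answers.
\end{theorem}

The proof follows the plan of the van Trees inequality~\cite{GL95}. We construct a score vector $W$ which is correlated with the error of every estimator and has $\E\|W\|_2^2$ at most about $m+k$. The signs cannot be differentiated, so we use likelihood ratios in the spirit of~\cite{CR51}, comparing the run with one in which a row is never read. As in~\cite{D23}, we pass from bounded memory to a short transcript. The main task is to control the interaction between two rows when the solver itself decides how often each of them is read.

We begin with the transcript. Fix $\delta\in(0,1/10]$ and put
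$$
N=m+k,\qquad B=\Big(Q+S+\frac{kS}{D}\Big)\log N,\qquad \beta=e^{-\delta}.
$$
In the rest of this section, constants in $\lesssim$, $\asymp$ and $\bigO(\cdot)$ depend only on $\delta$. We may assume $\ell<m$, so that $m$ is as large as we need once $C$ is large.

Let the $k$ steps take place at the first $k$ points of an independent Poisson process of rate one. Cut time into \emph{rounds} of length $\delta D/2$, and keep the first $T=\lceil 2k/(\delta^2D)\rceil$ rounds. By Markov's inequality, the event $\mathcal E$ that they contain all $k$ steps has probability at least $1-\delta$.

Let $p_s(i)$ be the probability that $i_s=i$, given the state and step count at the start of the current round and the rows and values seen since then. This is determined by the description of the solver. It does not change if we also condition on $\theta$, on earlier rounds or on the step times. Using a fresh coin, call step $s$ \emph{quiet} with probability $\min\{1,2/(Dp_s(i_s))\}$, and \emph{declared} otherwise. While step $s$ is awaited, quiet reads of row $i$ therefore occur at rate $\min\{p_s(i),2/D\}$. After step $k$ the rate is zero. Let $\Lambda_{t,i}\le\delta$ be the integral of this rate over round $t$, and set
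$$
\xi_{t,i}=e^{\Lambda_{t,i}}\,\one\{\text{row $i$ has no quiet read in round $t$}\},\qquad \zeta_{t,i}=\xi_{t,i}-1 .
$$
Note that $|\zeta_{t,i}|\le1$.

Rows that receive very much attention must be set aside. We detect them in a small sample of the rounds, so that doing so reveals little else. Let $\phi\in(0,1]$ and $K\ge1/\phi$ be parameters. Each round is \emph{audited} independently with probability $\phi$. In an audited round $t$, each row $i$ is \emph{flagged} independently with probability $|\zeta_{t,i}|/(\phi K)$. Put $\omega_t=\phi$ if round $t$ is audited and $\omega_t=1$ otherwise. None of these devices affects the solver.

The \emph{summary} $\Pi_t$ of round $t$ consists of the state and step count at its end, the rows read in declared steps together with their signs, and the flagged rows. Rows of either kind are said to be \emph{listed}. We write $|\Pi_t|$ for the length of the summary in a prefix-free binary code that spends $S+\bigO(\log N)$ bits on the state and count, and on the order of $\log N$ bits on each listed row.

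\begin{lemma}\label{basic}
\textup{(a)} Given $\theta$, the set of audited rounds and all earlier rounds, $\prod_{i\in I}\xi_{t,i}$ has mean one for every set $I$ of rows.

\textup{(b)} We have $\sum_{t,i}\E|\zeta_{t,i}|\le2k$ and $\sum_{t,i}\E\zeta_{t,i}^2\le e^\delta k$.

\textup{(c)} We have $\E\sum_t|\Pi_t|\lesssim B_1$ and $\E\sum_t\omega_t|\Pi_t|\lesssim B_2$, where
$$
B_1=B+\frac kK\log N,\qquad B_2=B+\frac{\phi k}{K}\log N .
$$
\end{lemma}

\begin{proof}
(a) Let $\mathcal N$ count the quiet reads of rows in $I$ since the start of the round, and let $\Lambda$ be its integrated rate. Within the round we use the filtration of times, rows and coins. The bounded process $\mathcal M=e^{\Lambda}\one\{\mathcal N=0\}$ satisfies $d\mathcal M=-\mathcal M_-\,(d\mathcal N-d\Lambda)$, so it is a martingale. It starts at one and ends at the stated product.

(b) Let $\alpha$ be the probability that row $i$ has a quiet read in round $t$. On this event $\zeta_{t,i}=-1$, and otherwise $0\le\zeta_{t,i}\le e^\delta-1$. Since $\E\zeta_{t,i}=0$, we get $\E|\zeta_{t,i}|=2\alpha$ and $\E\zeta_{t,i}^2\le e^\delta\alpha$. These probabilities sum to at most $k$.

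(c) Condition on the step times. For $p,o\ge0$ the quantity $p\log(p/o)-p+o$ is nonnegative and at least $p-(e-1)o$, so it is at least $(p-2o)_+$. The probability that step $s$ is declared is therefore
\begin{equation}\label{declared}
\E\sum_i\Big(p_s(i)-\frac2D\Big)_+\le\PP\Big(o_s(i_s)>\frac1D\Big)+\E\log\frac{p_s(i_s)}{o_s(i_s)} .
\end{equation}
The last term is the mutual information between $i_s$ and the state at the start of the round, given $\theta,i_1,\ldots,i_{s-1}$. By the chain rule its sum over a round is at most $S$. So the expected number of declared steps is at most $Q+TS$. By (b) the expected number of flags is at most $2k/K$, and all flags fall in rounds with $\omega_t=\phi$. Since $T\lesssim1+k/D$, both bounds follow.
\end{proof}

Given everything so far, draw independent bits $Z_{t,i}$ with $\PP(Z_{t,i}=0)=\beta\xi_{t,i}$. By Lemma~\ref{basic}(a), conditionally on $\theta$, the set of audited rounds and the earlier rounds, the bits $Z_{t,1},\ldots,Z_{t,m}$ are independent and each vanishes with probability $\beta$.

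For a set $U$ of \emph{pinned} rows let $Y_t=(\Pi_t,(Z_{t,i})_{i\in U})$, and call $Y=(Y_1,\ldots,Y_T)$ the \emph{transcript}. Let $\F$ be generated by $\theta$, $U$, the set of audited rounds and $Y$. For $i,j\notin U$ put
\begin{align*}
\mu_{t,i}&=\E[\zeta_{t,i}\mid\F], & \lambda_{t,i}&=1+\mu_{t,i},\\
q_{t,i}&=\tfrac1T+\E\big[|\zeta_{t,i}|\bigm|\F\big], & c_{t,ij}&=\mathrm{Cov}(\xi_{t,i},\xi_{t,j}\mid\F).
\end{align*}
Given $\theta$ and the audits, later rounds depend on round $t$ only through $\Pi_t$. Hence these quantities involve the transcript only through $\Pi_{t-1}$ and $Y_t$. All sums over rows below exclude $U$ unless stated otherwise.

The next lemma says that a short summary is informative about few rows. It is a self-normalized form of the familiar bound on Fisher information by message length (see~\cite{BHO20}).

\begin{lemma}\label{info}
For fixed $U$, and conditionally on the set of audited rounds,
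$$
\E\sum_{i}\frac{\mu_{t,i}^2}{q_{t,i}}\le4\,\E|\Pi_t| .
$$
\end{lemma}

\begin{proof}
Condition also on $\theta$, $Y_1,\ldots,Y_{t-1}$ and $(Z_{t,i})_{i\in U}$. For $I$ disjoint from $U$, the mean of $\prod_{i\in I}\xi_{t,i}$ is $\beta^{-|I|}\PP(Z_{t,i}=0\text{ for all }i\in I)=1$. So for numbers $|h_i|\le1/2$, the positive variable $\prod_i(1+h_i\zeta_{t,i})$ has mean one. Given $\Pi_t=\pi$, its mean is thus at most $1/\PP(\Pi_t=\pi)$. Jensen's inequality and the bound $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ give, on this event,
$$
\sum_i\big(h_i\mu_{t,i}-h_i^2q_{t,i}\big)\le\log\frac1{\PP(\Pi_t=\pi)} .
$$
For each $\pi$ take $h_i=\mu_{t,i}/(2q_{t,i})$, and then average over $\pi$. The entropy of $\Pi_t$ is at most its expected code length.
\end{proof}

From now on $U$ is random and independent of everything else. Its size is uniform on $\{0,\ldots,h_0-1\}$, where $h_0=\lceil\delta m\rceil\le m/2$, and given its size it is uniform. Thus $\PP(i\in U)\le\delta$. Since $q_{t,i}\le2$, Lemmas~\ref{basic} and~\ref{info} give
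\begin{equation}\label{musum}
\E\sum_{t,i}\mu_{t,i}^2\lesssim B_1 .
\end{equation}

Random pinning is a standard way to remove correlations~\cite{M08,RT12}. We need a weighted version, because a row is typically read in very few of the rounds. Let $\nu_i$ be the first round in which row $i$ is listed, with $\nu_i=T+1$ if there is none. For $i\ne j$ put
$$
\Gamma_{ij}=\sum_{t<\nu_i}|c_{t,ij}|,\qquad d_{t,ij}=\frac{c_{t,ij}^2}{\lambda_{t,j}},
$$
where $0/0=0$.

\begin{lemma}\label{pin}
We have
$$
\E\sum_{i\ne j}\sum_td_{t,ij}\lesssim B_1\log N,\qquad
\E\sum_{i\ne j}\Gamma_{ij}^2\lesssim KB_2\log^2N .
$$
\end{lemma}

\begin{proof}
Let $\kappa=1/\log(3T)$ and $\Psi(\mu,q)=\mu^2q^{\kappa-1}$. For $1/T\le q\le2$ we have $1/e\le q^\kappa\le2$. Completing the square shows that the second derivative of $\Psi$ in a direction $(\dot\mu,\dot q)$ is at least
\begin{equation}\label{hess}
\frac{2\kappa}{2-\kappa}\,q^{\kappa-1}\dot\mu^2\ \ge\ \frac{\kappa\,\dot\mu^2}{e\,q}.
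\end{equation}

Condition on the set of audited rounds, fix $t$ and $i\notin U$, and write $(\mu,q)=(\mu_{t,i},q_{t,i})$. Pinning one more row $j\ne i$ replaces this pair by a pair $(\mu',q')$ with conditional mean $(\mu,q)$. Among the new bits, $(\mu',q')$ depends only on $Z_{t,j}$. By~\eqref{hess} and Taylor's formula,
$$
\E[\Psi(\mu',q')\mid\F]-\Psi(\mu,q)\ \ge\ \frac{\kappa}{2e}\,\E\Big[\frac{(\mu'-\mu)^2}{q+q'}\Bigm|\F\Big].
$$
The event $Z_{t,j}=0$ has conditional probability $\beta\lambda_{t,j}$. On it we have $\mu'-\mu=c_{t,ij}/\lambda_{t,j}$, and also $q+q'\le4$ and $\beta\lambda_{t,j}(q+q')\le2q$. Keeping only this event, we see that the increase in $\Psi$ is at least a constant times $\kappa(d_{t,ij}+c_{t,ij}^2/q_{t,i})$.

Let $\psi_i(h)$ be the mean of $\Psi(\mu_{t,i},q_{t,i})$ when the pinned set is a uniform $h$-element set not containing $i$. Average the last bound over $j$, and sum over $h<h_0$. The increments $\psi_i(h+1)-\psi_i(h)$ telescope, and we obtain
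$$
\E\sum_{i\ne j}\Big(d_{t,ij}+\frac{c_{t,ij}^2}{q_{t,i}}\Big)\lesssim\frac{m}{\kappa h_0}\sum_{i=1}^m\psi_i(h_0)\lesssim\log N\cdot\E|\Pi_t| .
$$
The last step uses Lemma~\ref{info} and the fact that a uniform $h_0$-element set misses $i$ with probability at least $1/2$. Now sum over $t$, with or without the weights $\omega_t$, and average over the audits. This proves the first claim, and also
$$
\E\sum_i\Xi_i\lesssim B_2\log N,\qquad\text{where }\ \Xi_i=\sum_t\sum_{j\ne i}\omega_t\frac{c_{t,ij}^2}{q_{t,i}} .
$$

By the Cauchy--Schwarz inequality,
$$
\sum_{j\ne i}\Gamma_{ij}^2\le\E[H_i\mid\F]\;\Xi_i,\qquad\text{where }\ H_i=\sum_{t<\nu_i}\frac{1/T+|\zeta_{t,i}|}{\omega_t}.
$$
Given all the $\zeta_{t,i}$, row $i$ is flagged independently in each round with probability $|\zeta_{t,i}|/K$. Therefore $\sum_{t<\nu_i}|\zeta_{t,i}|$ exceeds $Kz$ with probability at most $e^{-z}$. Conditioning on the audits too, the part of this sum over audited rounds exceeds $\phi Kz$ with probability at most $e^{-z}$. As $1/\phi\le K$, we get $\PP(H_i>K(1+2z))\le2e^{-z}$, and hence $\E(H_i-K(1+2z))_+\le4Ke^{-z}$. Finally $\Xi_i\le Tm$, because $c_{t,ij}^2\le q_{t,i}$. Thus
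$$
\E\sum_{i\ne j}\Gamma_{ij}^2\le K(1+2z)\,\E\sum_i\Xi_i+4Ke^{-z}Tm^2 ,
$$
and we take $z=\log(Tm^2)\lesssim\log N$.
\end{proof}

We now define the score. Condition on $U$ and on the set of audited rounds. For a possible transcript $y$ and a set $I$ disjoint from $U$, consider
\begin{equation}\label{like}
\beta^{-|I|}\,\PP\big(Y_t=y_t,\ Z_{t,i}=0\text{ for all }i\in I\bigm|\theta,\,y_1,\ldots,y_{t-1}\big).
\end{equation}
This is defined for every $\theta$ by running round $t$ from the state recorded in $y_{t-1}$, or from the initial state if $t=1$. For $I=\emptyset$ it is the likelihood of $y_t$. In general it is that likelihood times $\E[\prod_{i\in I}\xi_{t,i}\mid\F]$. The key point is that \emph{if no row of $I$ is listed in $y_t$, then~\eqref{like} does not depend on the signs in $I$}. Indeed, on this event those rows have neither a quiet nor a declared read.

Let $i\notin U$ be unlisted in $y$. For $\sigma=\pm$, write $f_t^\sigma$ for the likelihood of $y_t$ with $\theta_i$ set to $\sigma$. Write $f_t^0$ for~\eqref{like} with $I=\{i\}$, so that $f_t^\pm\ge\beta f_t^0$. For $\sigma\in\{+,-,0\}$ let $P_t^\sigma=f_1^\sigma\cdots f_t^\sigma$. Define
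$$
X_i=\max_{t\le T,\ \sigma=\pm}\Big|\log\frac{P_t^0}{P_t^\sigma}\Big|,\qquad
\chi_i=(1-X_i)_+,\qquad u_i=\chi_i\,\frac{P_T^0}{P_T^{\theta_i}},
$$
with $X_i=\infty$ and $u_i=0$ if $P_T^0=0$. Then $(1-2X_i)_+\le u_i\le1$. For pinned or listed rows set $u_i=0$. The product $P_T^{\theta_i}u_i$ does not depend on $\theta_i$, and so
\begin{equation}\label{score}
\E\big[\theta_iu_i\bigm|Y,\ (\theta_j)_{j\ne i}\big]=0 .
\end{equation}

\begin{lemma}\label{single}
There are numbers $\Delta_i\ge0$ with $\sum_{i=1}^m\Delta_i\lesssim B_1$ such that $\E u_i\ge1-2\delta-\Delta_i$ for every $i$.
\end{lemma}

\begin{proof}
Condition on $U\not\ni i$, the audits and the other signs. By Lemma~\ref{basic}(a), the $\mu_{t,i}$ are martingale differences given $\theta$. So $L_t=\lambda_{1,i}\cdots\lambda_{t,i}$ is a martingale of mean one, and it equals $P_t^0/P_t^{\theta_i}$ when $i$ is unlisted. Put $V=\sum_t\mu_{t,i}^2$ and $X'=\min\{1,\max_t|\log L_t|\}$. Considering $V\le1/4$ and $V>1/4$ separately gives
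$$
X'\le\max_t|\mu_{1,i}+\cdots+\mu_{t,i}|+2\sqrt V .
$$
By Doob's inequality $\E X'\le4\sqrt{\E V}$. Also $\E|L_T-1|=2\E(1-L_T)_+\le2\E X'$.

The variable $X'$ accounts for $\sigma=\theta_i$ in the definition of $X_i$. To account for $\sigma=-\theta_i$ we exchange the two likelihoods. For a function with values in $[0,1]$ this costs at most
$$
\frac12\sum_{y:\ i\text{ unlisted}}|P_T^+-P_T^-|\ \le\ \frac12\sum_{\sigma=\pm}\ \sum_{y:\ i\text{ unlisted}}|P_T^\sigma-P_T^0|\ \le\ \E|L_T-1| .
$$
Hence $\E[\min\{1,X_i\};\ i\text{ unlisted}]\le4\E X'$. Remove the conditioning and put $J_i=\E[V;\ i\notin U]$. We get
$$
1-\E u_i\le\delta+\PP(i\text{ is listed})+32\sqrt{J_i}.
$$
Take $\Delta_i=\PP(i\text{ is listed})+256J_i/\delta$, and use Lemma~\ref{basic}(c) and~\eqref{musum}.
\end{proof}

The scores of different rows are not orthogonal. They become nearly so after a positive semidefinite correction. When $u_iu_j>0$, put $\tilde c_{t,ij}=c_{t,ij}/(\lambda_{t,i}\lambda_{t,j})$. Products containing a factor $u_iu_j=0$ are read as zero.

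\begin{lemma}\label{pair}
Conditionally on $U$, for distinct $i,j\notin U$,
$$
\Big|\E\Big[\theta_i\theta_ju_iu_j\Big(1+\sum_t\tilde c_{t,ij}\Big)\Big]\Big|\ \lesssim\ \E\,\Gamma_{ij}^2+\E\sum_td_{t,ij}.
$$
\end{lemma}

\begin{proof}
Condition also on the audits and on the other signs, and drop the subscript $ij$. Only transcripts in which $i$ and $j$ are unlisted contribute to the left side. For these,~\eqref{like} defines nine numbers $f_t^{\sigma\tau}$ with $\sigma,\tau\in\{+,-,0\}$. The superscripts give the signs of rows $i$ and $j$, and $0$ means that the row is in $I$. Let $P_t^{\sigma\tau}$ be their running products. Replacing a $0$ by a sign multiplies $f_t^{\sigma\tau}$ by at least $\beta$, so all nine are positive if $f_t^{00}>0$.

We call the four choices $\sigma,\tau=\pm$ \emph{corners}, and use a superscript to evaluate any quantity at a corner. If $f_t^{00}>0$, define at each corner
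$$
G_t^{\sigma\tau}=\log\frac{f_t^{00}f_t^{\sigma\tau}}{f_t^{0\tau}f_t^{\sigma0}},
\qquad\text{so that}\qquad
c_t^{\sigma\tau}=\frac{f_t^{0\tau}f_t^{\sigma0}}{(f_t^{\sigma\tau})^2}\big(e^{G_t^{\sigma\tau}}-1\big).
$$
Let $g_t$ be the largest of the four $|G_t^{\sigma\tau}|$, with $g_t=\infty$ if $f_t^{00}=0$, and let $g=\sum_tg_t$. The expectation to be bounded is one quarter of
\begin{equation}\label{corners}
\sum_y\ \sum_{\sigma,\tau=\pm}\sigma\tau\,P_T^{\sigma\tau}\,u_i^{\sigma\tau}u_j^{\sigma\tau}\Big(1+\sum_t\tilde c_t^{\,\sigma\tau}\Big).
\end{equation}

Say that a corner $\sigma\tau$ is \emph{live through $t$} if, in all rounds up to $t$, the two rows are unlisted and the four ratios $P^{0\tau}/P^{\pm\tau}$ and $P^{\sigma0}/P^{\sigma\pm}$ are defined and lie in $[1/e,e]$. A term of~\eqref{corners} vanishes unless its corner is live through $T$. We use the following observation.

\smallskip
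$(*)$ \emph{Suppose some corner is live through $t$ and $g_1+\cdots+g_t\le2$. Then in each round up to $t$, the nine numbers $P$ are comparable, the nine numbers $f$ are comparable, and $|c^{\sigma\tau}|\asymp|G^{\sigma\tau}|$ at every corner.}
\smallskip

To see this, let the live corner be $++$. Then $P^{++}$, $P^{0+}$, $P^{-+}$, $P^{+0}$ and $P^{+-}$ are comparable. At every corner we have $P^{00}P^{\sigma\tau}\asymp P^{0\tau}P^{\sigma0}$. Applied to $++$, $-+$, $+-$ and $--$ in turn, this relation adds $P^{00}$, $P^{-0}$, $P^{0-}$ and $P^{--}$ to the list. The other two assertions follow by taking ratios of consecutive products.

\emph{Transcripts with $g\le1$.} We may assume that some corner is live through $T$. The cutoff $\chi_i$ depends on the corner only through $\tau$, and $\chi_j$ only through $\sigma$. The inner sum in~\eqref{corners} equals
$$
P_T^{00}\sum_{\sigma,\tau=\pm}\sigma\tau\,\chi_i^\tau\chi_j^\sigma\,
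e^{-\sum_tG_t^{\sigma\tau}}\Big(1+\sum_t\big(e^{G_t^{\sigma\tau}}-1\big)\Big).
$$
The first order terms in $G$ cancel, so this is
$$
P_T^{00}\big[(\chi_i^+-\chi_i^-)(\chi_j^+-\chi_j^-)+\bigO(g^2)\big].
$$
Now $\log(P_t^{0\tau}/P_t^{\sigma\tau})$ is within $g$ of $\log(P_t^{00}/P_t^{\sigma0})$, which does not involve $\tau$. Hence $|\chi_i^+-\chi_i^-|\le2g$, and similarly for $j$. By $(*)$ the inner sum is at most a constant times $P_T^{00}g^2\lesssim\sum_{\sigma,\tau=\pm}P_T^{\sigma\tau}(\Gamma^{\sigma\tau})^2$ in absolute value. These transcripts therefore contribute $\bigO(\E\Gamma^2)$.

\emph{Transcripts with $g>1$.} Here we bound each corner separately, and by symmetry consider $++$. If it is live through $T$, then $|\tilde c_t^{\,++}|\lesssim|c_t^{++}|$, and its term is at most a constant times $P_T^{++}(1+(\Gamma^{++})^2)$. So it suffices to bound the total $P_T^{++}$-mass of the transcripts with $g>1$ on which $++$ is live through $T$.

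Cut each such transcript after the first round $t$ with $g_1+\cdots+g_t>1$. None of the resulting prefixes extends another, and the mass in question is at most the sum of $P_t^{++}$ over them. We claim that each prefix satisfies
\begin{equation}\label{prefix}
P_t^{++}\lesssim\sum_{\sigma,\tau=\pm}P_t^{\sigma\tau}\Big[\big(|c_1^{\sigma\tau}|+\cdots+|c_t^{\sigma\tau}|\big)^2+d_t^{\sigma\tau}\Big].
\end{equation}
Since $t<\nu_i$, summing~\eqref{prefix} over the prefixes will finish the proof.

If $g_t\le1$, then $(*)$ applies through $t$. Some corner then has $|c_1|+\cdots+|c_t|\gtrsim1$, which gives~\eqref{prefix}. Suppose instead that $g_t>1$. The nine numbers $P_{t-1}$ are comparable by $(*)$, and liveness gives $f_t^{0+}\asymp f_t^{+0}\asymp f_t^{-+}\asymp f_t^{++}$. If $f_t^{00}=0$ or $|G_t^{++}|>1$, then $|c_t^{++}|\gtrsim1$ and we are done. Otherwise $f_t^{00}\asymp f_t^{++}$. The inequalities $\beta f_t^{00}\le f_t^{\sigma0}\le f_t^{\sigma+}/\beta$ then show that $f_t^{\sigma0}\asymp f_t^{++}$ for both signs $\sigma$. At a corner with $|G_t^{\sigma\tau}|>1$ we obtain
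$$
f_t^{\sigma\tau}d_t^{\sigma\tau}=\frac{(f_t^{00})^2}{f_t^{\sigma0}}\big(1-e^{-G_t^{\sigma\tau}}\big)^2\gtrsim f_t^{++}.
$$
Multiplying by $P_{t-1}^{\sigma\tau}\asymp P_{t-1}^{++}$ gives~\eqref{prefix}.
\end{proof}

With these lemmas we can prove the two theorems.

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $\eta\in(0,1)$ be a small constant, and choose
$$
\phi=\frac{\eta}{\log^3N},\qquad K=\frac{\eta N}{B\log^2N}.
$$
If $C\ge\eta^{-2}$, then $\ell<m$ implies $B\log^5N\le\eta^2N$. So $\phi K\ge1$, as required, and
\begin{equation}\label{params}
B_1\le\frac{2B\log^3N}{\eta},\qquad B_1\log N\le2\eta N,\qquad KB_2\log^2N\le2\eta N .
\end{equation}
In this proof sums run over all rows. Write $\xls=x+\sum_i\theta_iw_iv_i$ with unit vectors $v_i$, and define
$$
W=\sum_i\theta_iu_iv_i .
$$

We first bound $W$. On the rows with $u_i>0$, the matrix $(\tilde c_{t,ij})_{i,j}$ is the conditional covariance matrix of the variables $\xi_{t,i}/\lambda_{t,i}$, so it is positive semidefinite. Therefore
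\begin{equation}\label{psd}
\|W\|_2^2\le\sum_{i,j}\pr{v_i}{v_j}\,\theta_i\theta_ju_iu_j\Big(1+\sum_t\tilde c_{t,ij}\Big).
\end{equation}
By Lemmas~\ref{pin} and~\ref{pair} and by~\eqref{params}, the terms with $i\ne j$ contribute $\bigO(\eta N)$ to the expectation. For the diagonal terms, note that $u_i>0$ forces $\lambda_{t,i}\ge e^{-2}$. Considering $|\mu_{t,i}|\le\delta$ and $|\mu_{t,i}|>\delta$ separately, we then have
$$
\tilde c_{t,ii}\le(1-\delta)^{-2}\,\E[\zeta_{t,i}^2\mid\F]+e^4\delta^{-2}\mu_{t,i}^2 .
$$
Using $u_i\le1$, Lemma~\ref{basic}(b) and~\eqref{musum} in~\eqref{psd}, we conclude that
\begin{equation}\label{Wnorm}
\E\|W\|_2^2\le\big((1-\delta)^{-2}e^\delta+\bigO(\eta)\big)N .
\end{equation}

Next we compute the correlation of $W$ with the error. The transcript determines the event $\mathcal E$, and on this event it determines $\hat x$. So $\one_{\mathcal E}(\xls-\hat x-\theta_iw_iv_i)$ is a function of $Y$ and the signs other than $\theta_i$. By~\eqref{score},
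$$
\E\big[\one_{\mathcal E}\pr{\xls-\hat x}{W}\big]=\sum_iw_i\,\E[u_i\one_{\mathcal E}].
$$
Lemma~\ref{single} gives
$$
\E[u_i\one_{\mathcal E}]\ge(1-3\delta-\Delta_i)_+\ge(1-3\delta)\big(1-\min\{1,2\Delta_i\}\big).
$$
By~\eqref{params} we have $2\sum_i\Delta_i\le\ell$ if $C$ is large in terms of $\delta$ and $\eta$. Since the $w_i$ are decreasing, the correlation is at least $(1-3\delta)\sum_{i>\ell}w_i$. The Cauchy--Schwarz inequality and~\eqref{Wnorm} now yield
$$
\E\|\hat x-\xls\|_2^2\ge\frac{(1-3\delta)^2}{(1-\delta)^{-2}e^\delta+\bigO(\eta)}\cdot\frac1N\Big(\sum_{i>\ell}w_i\Big)^2 .
$$
It remains to choose $\delta$, then $\eta$, and then $C$ in terms of $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
The adversary draws the Poisson process above and forgets all requests and answers at the start of each round. Within a round it uses the mixture forecaster (see~\cite{CL06}), as follows. For a state $M$, let $\Phi_M(i)$ be the probability that the solver, started in $M$ at the beginning of the round and fed the answers given so far, makes the requests seen so far and then requests row $i$. Redefine $o_s(i)$ to be proportional to $\sum_M\Phi_M(i)$. The adversary blocks the $D$ rows with the largest $o_s(i)$, breaking ties by index. Every other row has $o_s(i)\le1/D$.

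The probability $p_s(i)$ is proportional to $\Phi_M(i)$ for the true starting state $M$. The normalizing constants telescope, so over the steps of one round
\begin{equation}\label{mixture}
\prod_so_s(i_s)\ge2^{-S}\prod_sp_s(i_s).
\end{equation}

We repeat the construction with one change. A blocked request reads nothing and is neither quiet nor declared, so a row has quiet rate zero while it is blocked. In~\eqref{declared} the sum now runs over unblocked rows, and the first term on the right disappears. By~\eqref{mixture} the second term sums to at most $S$ over a round. Hence Lemma~\ref{basic} holds with $Q=0$. Because the adversary forgets, a round still depends on earlier rounds only through the last summary, and it depends on $\theta$ only through the rows read. The rest of the proof uses nothing else about the solver.
\end{proof}

\section{Examples}

We close with three examples, which concern the constant in~\eqref{main}, the size of $\ell$, and the effect of blocking. The first shows that a relaxed and averaged Kaczmarz method attains the constant. The argument is the averaging argument of Polyak and Juditsky~\cite{PJ92}. We include it to show that the remainder does not depend on $m$.

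\begin{proposition}\label{avg}
Let the rows have unit norm, let $|r_i|=\gamma>0$, and let $k\ge R^3$. Put $p_i=w_i/\sum_jw_j$ and $h=k^{-1/3}$. At each step draw row $i$ with probability $p_i$ and set
$$
x_{s+1}=x_s+\frac{h}{mp_i}\big(b_i+r_i-\pr{a_i}{x_s}\big)a_i .
$$
Then the average $\bar x$ of $x_0,\ldots,x_{k-1}$ satisfies
$$
\big(\E\|\bar x-\xls\|_2^2\big)^{1/2}\le\frac{\sum_iw_i}{\sqrt k}+\bigO(k^{-2/3}),
$$
where the implied constant depends only on $R$, $\gamma$ and $\|x_0-x\|_2$.
\end{proposition}

\begin{proof}
The matrix $H=A^*A/m$ has its eigenvalues in $[1/R,1]$, and $w_i=\gamma\|H^{-1}a_i\|_2/m$. Hence $1/R\le mp_i\le R$. The residual $\rho=b+r-A\xls$ is an orthogonal projection of $r$, so $\|\rho\|_2^2\le m\gamma^2$ and $\E\rho_i^2\le\gamma^2$. Put $y_s=x_s-\xls$, and note that $\|y_0\|_2\le\|x_0-x\|_2+\sqrt R\gamma$. Then $y_{s+1}=y_s+hg_s$, where
$$
g_s=\frac{\rho_i-\pr{a_i}{y_s}}{mp_i}\,a_i .
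$$
Given the signs and the past, $g_s$ has mean $-Hy_s$ and second moment at most $R(\gamma^2+\pr{Hy_s}{y_s})$. As $h\le1/R$, it follows that
$$
\E\|y_s\|_2^2\le(1-h/R)^s\,\E\|y_0\|_2^2+hR^2\gamma^2 .
$$
Now write
$$
\sum_{s<k}y_s=H^{-1}\sum_{s<k}(g_s+Hy_s)+\frac{H^{-1}(y_0-y_k)}{h}.
$$
The last term has second moment $\bigO(k^{2/3})$. The first is a sum of two martingales. The one arising from $\rho_i$ has second moment at most $k\sum_iw_i^2/p_i=k(\sum_iw_i)^2$. The other has second moment at most $R^3\sum_s\E\|y_s\|_2^2=\bigO(k^{2/3})$. Apply the triangle inequality in $L^2$ and divide by $k$.
\end{proof}

This method has $Q=0$ for $D=m/R$. It stores two vectors, and since its steps are nonexpansive, $\bigO(\log k)$ bits per entry suffice for fixed $R$, $\gamma$, $x$ and $x_0$. If $m$ and $k/m$ tend to infinity, Corollary~\ref{cor} shows that no solver with $\ell=o(m)$ improves on it by a constant factor.

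The second example shows that the number of rows in~\eqref{ell} is correct up to logarithms. A sweep computes $A^*(b+r)$, and hence $\xls$, with $Q\le m$ and $n$ stored numbers. For the term $kS/D$, let $S_0\le D\le m$ be integers and let $\alpha\in(0,1)$. Split the rows into $\lceil m/S_0\rceil$ groups of size at most $S_0$. For each group, draw $\lceil D\log(m/\alpha)\rceil$ rows uniformly from a fixed set of $D$ rows containing it. Use $S_0$ bits to add the term $(b_i+r_i)a_i$ exactly once for each member that appears. No step is predictable, and with probability at least $1-\alpha$ no row is missed. So with $S_0$ bits and $n$ stored numbers we find $\xls$ to working precision in $\bigO((mD/S_0)\log(m/\alpha))$ steps. In the setting of Corollary~\ref{cor} with $R$ of order $n$, once the memory comfortably holds a vector, the Monte Carlo rate is thus optimal until about $mD/S$ steps, and a polylogarithmic factor later the system can be solved outright.

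Finally, return to the column of ones and let an adversary as in Theorem~\ref{thm2} block $D=\lceil\sqrt m\rceil$ rows at each step. A solver with $\bigO(m)$ bits can always request a uniformly random unread row. While more than $2D$ rows are unread, each request succeeds with probability at least $1/2$. After $8m$ steps at most $2D$ rows remain, except with probability $e^{-m}$. The unread signs are independent of the run, so the sum of the values read, divided by $m$, has squared error $\bigO(m^{-3/2})$. Without the adversary, a solver with $\bigO(\log m)$ bits is exact after $m$ steps. With the adversary, Theorem~\ref{thm2} shows that every solver with $m^{o(1)}$ bits needs $m^{3/2-o(1)}$ steps to reach squared error $\bigO(m^{-3/2})$, however it chooses its rows.

\begin{thebibliography}{99}

\bibitem{A17} Y.~Arjevani. Limitations on variance-reduction and acceleration schemes for finite sums optimization. In \emph{Advances in Neural Information Processing Systems}, 2017.

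\bibitem{ADJL} Y.~Arjevani, A.~Daniely, S.~Jegelka, and H.~Lin. On the complexity of minimizing convex finite sums without using the indices of the individual functions. arXiv:2002.03273.

\bibitem{BHO20} L.~P. Barnes, Y.~Han, and A.~\"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{J. Mach. Learn. Res.}, 21, 2020.

\bibitem{CEG83} Y.~Censor, P.~P.~B. Eggermont, and D.~Gordon. Strong underrelaxation in Kaczmarz's method for inconsistent systems. \emph{Numer. Math.}, 41:83--92, 1983.

\bibitem{CL06} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{CR51} D.~G. Chapman and H.~Robbins. Minimum variance estimation without regularity assumptions. \emph{Ann. Math. Statist.}, 22:581--586, 1951.

\bibitem{DBL14} A.~Defazio, F.~Bach, and S.~Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In \emph{Advances in Neural Information Processing Systems}, 2014.

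\bibitem{D23} I.~Dinur. Time-space lower bounds for bounded-error computation in the random-query model. ECCC Report TR23-084, 2023.

\bibitem{EGW} E.~N. Epperly, G.~Goldshlager, and R.~J. Webber. Randomized Kaczmarz with tail averaging. arXiv:2411.19877.

\bibitem{GL95} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

\bibitem{JZ13} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem{K37} S.~Kaczmarz. Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen. \emph{Bull. Internat. Acad. Polon. Sci. Lettres A}, pages 355--357, 1937.

\bibitem{MN25} B.~Menuhin and M.~Naor. Shuffling cards when you are of very little brain: Low memory generation of permutations. Preprint, 2025.

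\bibitem{M08} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommun.}, 19:385--403, 2008.

\bibitem{N10} D.~Needell. Randomized Kaczmarz solver for noisy linear systems. \emph{BIT}, 50:395--403, 2010.

\bibitem{PJ92} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30:838--855, 1992.

\bibitem{RT12} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms}, 2012.

\bibitem{RZ20} R.~Raz and W.~Zhan. The random-query model and the memory-bounded coupon collector. In \emph{Proc. Innovations in Theoretical Computer Science}, 2020.

\bibitem{SSV19} V.~Sharan, A.~Sidford, and G.~Valiant. Memory-sample tradeoffs for linear regression with small error. In \emph{Proc. ACM Symposium on Theory of Computing}, 2019.

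\bibitem{SV09} T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15:262--278, 2009.

\bibitem{W26} W.~Whiting. Bound-optimized randomized Kaczmarz for least-squares problems. arXiv:2612.13652.

\end{thebibliography}

\end{document}
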